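# Dynamics of Opinions with Weak Biases: Stable Oscillation and Computation on Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether opinions settle in the biased assimilation model of Dandekar, Goel and Lee when influence is directed. Xia, Ye, Liu, Cao and Sun conjectured that they do whenever the unbiased DeGroot dynamics converges. We disprove this on open sets of initial opinions. First, fix any common bias $b\in(0,1)$ and any ratio $\kappa>0$ of self-confidence to external influence, however large. We construct a strongly connected network with an asymptotically stable periodic orbit along which nearly all individuals swing between nearly opposite extremes. The range of $b$ is exact: with positive self-confidence and all biases at least one, every stable periodic orbit is an equilibrium. Next, for every such $b$ and $\kappa$, we prove that it is PSPACE-hard to decide whether the opinions converge, and whether they reach an extreme consensus. This holds for bounded in-degree and for initial opinions known only up to a fixed error. Updates are synchronous throughout, and the networks depend on $b$ and $\kappa$.

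## 1 Introduction

### 1.1 Background

The first question about a model of opinion formation is whether the opinions settle. In DeGroot's model [1], strong connectivity and positive self-confidence guarantee convergence to a consensus. Dandekar, Goel and Lee [2] added *biased assimilation*, the tendency to give more weight to evidence that confirms one's view, and showed that it can polarize a two-island network.

Later work concentrated on equilibria and their domains of attraction. Chen, Qin, Li, Qi, Buchhorn and Shi [3] proved that opinions which all start on one side of $1/2$ tend to the extreme on that side, also on directed and switching networks. They showed that the neutral state is unstable, and found the interior equilibria of complete, star and cycle graphs for a range of biases. Xia, Ye, Liu, Cao and Sun [4] studied the stability of consensus and polarization on strongly connected networks. Based on simulations, they conjectured that for any network and initial state, convergence of the DeGroot model implies convergence of the model with positive biases [4, Section III].

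Monotone systems theory lends this some support. The biased update preserves order, and for large self-confidence it approximates a cooperative differential equation in small steps. Almost every bounded solution of an irreducible cooperative equation approaches the set of equilibria [5]. Monotone maps, on the other hand, can have stable cycles [6, 7]. One source of periodicity in discrete time is the locking of travelling fronts, which was proved for a piecewise linear coupled map lattice and observed for other maps in [8]. For binary opinions under the majority rule, convergence on directed networks is PSPACE-complete [9]. The proofs in [8, 9] rely on piecewise linear or discontinuous updates, so they do not cover a smooth rule under which opinions barely move in one step.

### 1.2 The Model

Let $\mathrm G=(\mathrm V,\mathrm E)$ be a directed graph without loops on $\mathrm V=\{1,\dots,n\}$. Node $i$ has a nonempty set $\mathrm N_i$ of in-neighbors with weights $w_{ij}>0$, a self-confidence $w_{ii}>0$, a bias $b_i>0$ and an opinion $x_i(t)\in[0,1]$. With $d_i=\sum_{j\in \mathrm N_i}w_{ij}$ and $s_i(t)=\sum_{j\in \mathrm N_i}w_{ij}x_j(t)$, the model of [2] is

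$$
x_i(t+1)=\frac{w_{ii}x_i(t)+x_i^{b_i}(t)s_i(t)}{w_{ii}+x_i^{b_i}(t)s_i(t)+(1-x_i(t))^{b_i}(d_i-s_i(t))}.\tag{1}
$$

Setting $b_i=0$ gives DeGroot's model. Following [4], the bias is *weak* if $b_i<1$, *intermediate* if $b_i=1$, and *strong* if $b_i>1$. We call $\kappa_i=w_{ii}/d_i$ the *relative self-confidence*. In one step, $x_i$ changes by at most $1/\kappa_i$.

### 1.3 Contributions

We prove that stable oscillation is possible under a common bias $b>0$ if and only if $b<1$, whatever the relative self-confidence. The oscillating networks are strongly connected, so DeGroot's model converges on them from every initial state. The conjecture of [4] therefore fails on open sets, for arbitrarily weak bias and arbitrarily small steps.

We then use the oscillation as a clock for a robust computation. It follows that, under weak bias on directed networks, the domain of attraction of extreme consensus has no polynomial-time membership test unless P = PSPACE. The sufficient condition of [3] thus cannot be extended to an efficient characterization.

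The main step is to lock a travelling front to the integer times when the updates are arbitrarily small. We do not estimate the strength of this effect. Instead, we show that its absence would produce a single-valued square root on an annulus.

Section 2 separates weak biases from the others. Section 3 states and proves the main results, and Section 4 concludes.

**Notation.** We write $X(t)=(x_1(t),\dots,x_n(t))^\top$ and $\mathbf 1=(1,\dots,1)^\top$. Vector inequalities hold coordinatewise, and $X\ll Y$ means strict inequality in every coordinate. Times are integers. An orbit of period $P$ is (asymptotically) stable if its points are (asymptotically) stable fixed points of the $P$-step map, in the sense of Lyapunov.

## 2 The Role of the Bias Level

Put $\sigma_i=s_i/d_i$. Each of the sets $\{0\}$, $(0,1)$ and $\{1\}$ is invariant for $x_i$. On $(0,1)$, the system (1) reads

$$
\frac{x_i(t+1)}{1-x_i(t+1)}=\frac{\kappa_ix_i+x_i^{b_i}\sigma_i}{\kappa_i(1-x_i)+(1-x_i)^{b_i}(1-\sigma_i)}
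=\frac{x_i}{1-x_i}\cdot\frac{\kappa_i+x_i^{b_i-1}\sigma_i}{\kappa_i+(1-x_i)^{b_i-1}(1-\sigma_i)}.\tag{2}
$$

The middle expression shows that the update has positive partial derivatives in $x_i$ and $\sigma_i$.

### 2.1 Intermediate and Strong Biases

**Proposition 1.** *Let $b_i\ge1$ for all $i\in\mathrm V$. Then every stable periodic orbit of (1) is an equilibrium.*

*Proof.* Let $X(t)$ be a stable periodic orbit, and let $I$ be the set of nodes with opinions in $(0,1)$. Multiply the initial odds $x_i/(1-x_i)$ of each $i\in I$ by $1+\varepsilon$, and call the new trajectory $\tilde X(t)$.

The last factor in (2) is nondecreasing in $x_i$ and strictly increasing in $\sigma_i$. By induction, $\tilde X(t)\ge X(t)$, and the ratio of perturbed to unperturbed odds of each $i\in I$ is nondecreasing. Since $X(t)$ takes finitely many values, $\tilde x_j(t)-x_j(t)$ has a positive lower bound for $j\in I$.

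Suppose some $i\in I$ has an in-neighbor in $I$. Its odds ratio then grows at every step by at least a fixed factor greater than one. So $\tilde x_i(t)\to1$ for every $\varepsilon>0$, contradicting stability. Hence each $i\in I$ has constant $\sigma_i$ and follows an increasing map of an interval. All periodic points of such a map are fixed. $\square$

### 2.2 Weak Biases

Let $b_i=b\in(0,1)$ and $\kappa_i=\kappa>0$. In terms of the centered opinion $z_i=2x_i-1$ and the *evidence* $m_i=2\sigma_i-1$, write (1) as $z_i(t+1)=F(z_i(t),m_i(t))$. The evidence is the weighted mean of the $z_j$ over $\mathrm N_i$. Define

$$
\gamma=\frac1{1-b},\qquad \varphi(m)=\tanh(\gamma\operatorname{artanh}m).
$$

In these coordinates, $\varphi$ is the inverse of the invariance potential function of [3], and part (ii) below restates [3, Lemma 1].

**Lemma 1.** *The following hold on $(-1,1)^2$.*

*(i) $F$ is odd and analytic, with positive partial derivatives.*

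*(ii) $F(z,m)-z$ has the sign of $\varphi(m)-z$.*

*(iii) $\varphi$ is strictly concave on $[0,1)$, and $\varphi'(0)=\gamma>1$.*

*(iv) $A_0:=F_z(0,0)\in(0,1)$ and $B_0:=F_m(0,0)=\gamma(1-A_0)$.*

*Proof.* Parts (i) and (ii) follow from (2). For (iii), we have $\varphi'=\gamma(1-\varphi^2)/(1-m^2)$. Since $\varphi(m)>m$ on $(0,1)$, this gives $(\log\varphi')'=2(m-\gamma\varphi)/(1-m^2)<0$ there. Differentiating $F(\varphi(m),m)=\varphi(m)$ at zero and using $A_0,B_0>0$ gives (iv). $\square$

Under constant evidence $m$, a weakly biased opinion therefore converges monotonically to $\varphi(m)$. The node forgets its past and amplifies its evidence. Both properties are used below.

## 3 The Induced Oscillations

All networks in this section are homogeneous in the following sense.

**Assumption 1.** *All nodes have the same bias $b$ and the same number $d$ of in-neighbors. All arcs have weight $1$, and $w_{ii}=\kappa d$ for all $i$.*

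### 3.1 Main Results

**Theorem 1.** *Let $b\in(0,1)$, $\kappa>0$ and $\varepsilon\in(0,1/2)$. There is a strongly connected network subject to Assumption 1 on which (1) has an asymptotically stable periodic orbit in $(0,1)^n$ with the following property. For some set of at least $(1-\varepsilon)n$ nodes, all their opinions exceed $1-\varepsilon$ at one time, and all are below $\varepsilon$ at another.*

**Theorem 2.** *Let $b\in(0,1)$ and $\kappa>0$. There are constants $d\in\mathbb N$ and $\varrho>0$ and a polynomial-time algorithm with the following property. Given a Boolean circuit $\mathcal C:\{0,1\}^\nu\to\{0,1\}^\nu$ and a word $\omega\in\{0,1\}^\nu$, it returns a strongly connected network of in-degree $d$ subject to Assumption 1, and a rational point $X^0\in(\varrho,1-\varrho)^n$. Whenever $\|X(0)-X^0\|_\infty\le\varrho$:*

*(i) if some iterate $\mathcal C^j(\omega)$, $j\ge0$, has first bit $1$, then $X(t)\to\mathbf 1$;*

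*(ii) otherwise $X(t)$ does not converge.*

*In particular, deciding convergence and deciding convergence to $\mathbf 1$ are both PSPACE-hard.*

The last assertion follows by taking $\mathcal C$ to be the step map of a polynomial-space Turing machine, with the first bit marking acceptance.

The construction also shows that no step size preserves the generic convergence theorem of [5] for all networks at once.

**Proposition 2.** *For every $h\in(0,1)$ there is a nonnegative irreducible matrix $B$ such that the Euler map $z\mapsto z+h(-z+\tanh(Bz))$, with $\tanh$ taken coordinatewise, has a nonconstant asymptotically stable periodic orbit.*

### 3.2 Schemes and Networks

Fix $b\in(0,1)$ and $\kappa>0$. All constants may depend on them. We work near the neutral state, in the variable $y=z/r$ for a small $r>0$. Put

$$
f(y,m)=\frac{F(ry,rm)}r,\qquad \beta=\frac{\varphi^{-1}(r)}r,\qquad g(y,v)=f(y,\beta v),\qquad \psi(v)=\frac{\varphi(\beta rv)}r .
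$$

As $r\to0$, we have $\beta\to1-b$ and $(g_y,g_v)\to(A_0,1-A_0)$ locally uniformly. Fix $r<b/20$ so small that $\beta<\beta^*:=1-b/2$ and, for some constants $c_0$ and $A$,

$$
0<c_0\le g_y,\,g_v\le A<1\quad\text{on }[-3,3]^2 .
$$

The difference $g(y,v)-y$ has the sign of $\psi(v)-y$. The function $\psi$ is odd and increasing, it is strictly concave on $[0,2]$, and $\psi(1)=1$. Hence $\psi'(0)>1>\psi'(1)$, and $1$ attracts all of $(0,2]$ under iteration of $\psi$. We call $y$ *high* if $y\in[3/4,5/4]$, and *low* if $-y$ is high.

A *scheme* is a finite set of *units* that evolve by

$$
y_i(t+1)=f\Big(y_i(t),\ \sum_ja_{ij}y_j(t)+c_i+e_i(t)\Big).\tag{3}
$$

Here $a_{ij}\ge0$, $\sum_ja_{ij}\le\beta^*$ and $|c_i|\le1$. Each row has at most three nonzero weights, and $a_{ii}>0$ is allowed. The $e_i(t)$ are disturbances. An *$\varepsilon$-trajectory* is a solution with all $|e_i(t)|\le\varepsilon$.

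Given a tolerance $\varepsilon\in(0,1)$ and a scheme with a marked unit, called the *alarm*, we build a network in four steps.

1. Put $\xi=r\varepsilon/4$. Since $\varphi(\zeta)>\zeta$ on $(0,1)$, we can choose $r/2=\zeta_0<\dots<\zeta_J<1$ and $\xi'\in(0,\xi)$ with $\zeta_J>1-\xi$ and $\zeta_j<\varphi(\zeta_{j-1}-\xi')$ for $1\le j\le J$. A *booster* attached to a unit, numbered $0$, is a chain of new units $1,\dots,J$, each giving weight $1$ to its predecessor.

2. Attach a booster to the alarm and call its last unit $\ominus$. Add a unit $\oplus$ that gives weight $1$ to itself. Give each scheme unit $i$ the weights $\frac12(1-\sum_ja_{ij}+rc_i)$ on $\oplus$ and $\frac12(1-\sum_ja_{ij}-rc_i)$ on $\ominus$. We also allow a second booster, whose last unit may be repeated any number of times. The weight matrix is now stochastic.

3. Round it to a stochastic matrix $(\tilde a_{ij})$ with entries in $d^{-1}\mathbb Z$, changing each row by at most $\xi'$ in $\ell^1$. Make the entries positive on the diagonal, in the columns $\oplus$ and $\ominus$, and along a cycle through all units. Each row needs at most nine positive entries, so $d$ can be chosen in terms of $\xi'$ alone.

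4. Replace unit $i$ by $d+1$ nodes $(i,s)$, $s\in\mathbb Z_{d+1}$, called its *copies*. The in-neighbors of $(i,s)$ are the nodes $(j,s+l)$ with $1\le l\le d\tilde a_{ij}$. Give every node self-confidence $\kappa d$.

Let $y_j^{\min}$ and $y_j^{\max}$ be the extreme values of $z/r$ among the copies of $j$.

**Lemma 2.** *The network is strongly connected and satisfies Assumption 1, with $d$ independent of the scheme. Moreover:*

*(i) If $z\ge\zeta_J$ at all copies of $\oplus$, then $z>\zeta_J$ there at the next time, and every copy of a scheme unit $i$ has evidence $m\ge r\big(\sum_ja_{ij}y_j^{\min}+c_i-\varepsilon/2\big)$.*

*(ii) If $z\le-\zeta_J$ at all copies of $\ominus$, then every copy of a scheme unit $i$ has evidence $m\le r\big(\sum_ja_{ij}y_j^{\max}+c_i+\varepsilon/2\big)$.*

*(iii) Suppose $z\ge\zeta_{j-1}$ persists at all copies of unit $j-1$ of a booster. Then a copy of unit $j$ starting from $z\ge z_0>-1$ reaches $[\zeta_j,1)$ in a time bounded in terms of $z_0$ and $\varepsilon$, and has $z>\zeta_j$ afterwards. The same holds with $-z$ in place of $z$.*

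*Proof.* The graph has in-degree $d$ and has no loops or repeated arcs. The positive diagonal joins the copies of each unit in a directed cycle. The cycle through all units then gives strong connectivity.

The evidence of a copy is within $\xi'$ of a combination, with the unrounded weights, of averages over copies. Under the hypothesis of (i), the units $\oplus$ and $\ominus$ together contribute at least $rc_i-\xi$ to that combination. Under the hypothesis of (ii), they contribute at most $rc_i+\xi$. Since $\xi+\xi'<r\varepsilon/2$, both evidence bounds follow. The remaining claims follow from Lemma 1(i), (ii) and $\zeta_j<\varphi(\zeta_{j-1}-\xi')<\varphi(\zeta_j-\xi')$. $\square$

### 3.3 Key Lemmas

Our aim is to send a rising and a falling front around a ring without their drifting into each other. We build a module that reads the arrival time of a front as a real number and then emits a new front. This defines a monotone circle map on arrival times, and we show that it can be made to contract an interval.

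#### 3.3.1 Relays

A *signal* is a map $v:\mathbb Z\to[-2,2]$. A *relay* is a unit with update $y(t+1)=g(y(t),v(t))$. The map $g$ sends $[-2,2]^2$ into $(-2,2)$ and contracts in $y$, so each input signal $v$ has a unique output signal $\mathcal Rv$.

The operator $\mathcal R$ is odd, preserves order, commutes with time shifts, and acts as $\psi$ on constants. The value $\mathcal R^jv(t)$ depends only on $v(s)$ for $s\le t-j$.

A *front* is a nondecreasing signal with limits $\pm1$ at $\pm\infty$. Fix $\alpha\in(0,1)$ with $\psi'(\alpha)>1$. A front is *$\mu$-steep* if $\Delta v(t):=v(t+1)-v(t)\ge\mu$ whenever $|v(t)|\le\alpha$.

**Lemma 3.** *There are $H\in\mathbb N$, $\Gamma>1$ and $\mu_0>0$ such that the following hold.*

*(i) Take two runs of a chain of at most $l$ relays whose inputs satisfy $v\ge\tilde v$ on $[t-Hl,t)$. Whatever their states in $[-2,2]$ at time $t-Hl$, their outputs satisfy $y(t)\ge\tilde y(t)-2^{2-l}$.*

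*(ii) If $v$ is a $\mu$-steep front, then $\mathcal Rv$ is a $\min\{\Gamma\mu,\mu_0\}$-steep front.*

*Proof.* (i). Let $E_j$ be the positive part of the second run minus the first at relay $j$, with $E_0=0$ on the given interval. Then $E_j(s+1)\le A(E_j(s)+E_{j-1}(s))$. Choose $C_0\ge1$ with $\lambda_0:=A(1+1/C_0)<1$. By induction, $E_j\le4C_0^j\lambda_0^i$ after $i$ steps. Now choose $H$ with $C_0\lambda_0^H\le1/2$.

(ii). Monotonicity and (i) show that $y=\mathcal Rv$ is a front. By the mean value theorem,

$$
\Delta y(s+1)=g_y^{(s)}\Delta y(s)+g_v^{(s)}\Delta v(s),\tag{4}
$$

with derivatives evaluated between $(y(s),v(s))$ and $(y(s+1),v(s+1))$. Fix $l$ and $\Gamma$ with $1<\Gamma<(1-A^l)\psi'(\alpha)$.

Suppose $|y(t)|\le\alpha$ and $\Delta y(t)<\mu_0$. All terms in (4) are nonnegative, so $\Delta y(t-j)$ and $\Delta v(t-j)$ are at most $c_0^{-j}\mu_0$ for $1\le j\le l$. Put $v_*=\psi^{-1}(y(t))$. Then $|v_*|\le\psi^{-1}(\alpha)<\alpha$, and $g(y(t),v_*)=y(t)$ gives $|v(t)-v_*|\le\mu_0/c_0$.

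Thus $(y(s),v(s))=(y(t),v_*)+O(\mu_0)$ for $t-l\le s\le t$, uniformly in $v$ and $t$. For small $\mu_0$, this gives $|v(s)|\le\alpha$, and hence $\Delta v(s)\ge\mu$, at these times. At the point $(y(t),v_*)$ we have $g_v/(1-g_y)=\psi'(v_*)\ge\psi'(\alpha)$. Iterating (4) $l$ times yields

$$
\Delta y(t)\ge\big((1-A^l)\psi'(\alpha)-O(\mu_0)\big)\mu\ge\Gamma\mu
$$

if $\mu_0$ is small enough. $\square$

Let $\eta>0$ be a small parameter. Put

$$
k=2\lceil C_1\log(1/\eta)\rceil,\qquad L=2Hk,\qquad \delta=\eta^{3/2}.
$$

Since $\psi'(0)>1>\psi'(1)$, we can fix $C_1$ so that, for all small $\eta$,

$$
2^{2-k}\le\eta^4,\qquad \Gamma^{k/2}\eta^4\ge\mu_0,\qquad |\psi^j(v)-1|\le\eta^4\ \text{ for } j\ge k,\ v\in[\eta^4,2].\tag{5}
$$

For a front $W$, let $t_W$ be the first time at which $W>\alpha$. The next estimate is uniform in the length of the chain.

**Lemma 4.** *There are $C>0$ and $\lambda\in(0,1)$ such that the following holds for all small $\eta$ and all $\theta\in\mathbb R$. Let $Z$ be an $\eta^4$-steep front that equals $-1$ before $\theta-L$ and $1$ after $\theta+L$. Then $W=\mathcal R^kZ$ satisfies*

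$$
|t_W-\theta|\le2L,\qquad 1-W(t_W+s)\le C\lambda^s\quad(s\ge0).
$$

*Proof.* We have $W(t)=-1$ for $t\le\theta-L$. By Lemma 3(i), $1-W(t)\le2^{2-l}$ whenever $l\ge k$ and $t-Hl>\theta+L$. This gives the first claim. Taking $l=\lfloor(s-2L)/H\rfloor$ gives the second claim for $s\ge6L$.

Let $t_j$ be the first time at which $\mathcal R^jZ>\alpha$. Then $\mathcal R^{j-1}Z(t_j)>0$, since an input that has never been positive gives a nonpositive output. For $j>k/2$, the front $\mathcal R^{j-1}Z$ is $\mu_0$-steep by Lemma 3(ii) and (5). Hence $t_{j-1}\le t_j+C_2$, where $C_2=\lceil\alpha/\mu_0\rceil$.

For $l\le k/2$, it follows that $\mathcal R^{k-l}Z\ge\alpha$ from time $t_W+C_2l$ on. Lemma 3(i) gives

$$
1-W(t_W+s)\le1-\psi^l(\alpha)+2^{2-l}\qquad\text{for } s\ge(C_2+H)l .
$$

The right side decays exponentially in $l$. For $s<6L=12Hk$, take $l=\lfloor s/(C_2+24H)\rfloor\le k/2$. $\square$

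#### 3.3.2 Reading and Writing a Front

Since $L=O(\log(1/\eta))$, we can fix $q<1$ such that

$$
q>\max\{\lambda,A_0,\beta/\beta^*\},\qquad q^{L+2}\ge\eta^{1/10}\ \text{ for all small }\eta .\tag{6}
$$

A *rate* is a number $p\in[q,1)$. Rates are fixed before $\eta\to0$, and the constants in $O(\cdot)$ may depend on them. For a rate $p$ and $\theta\in\mathbb R$, define

$$
Z_{p,\theta}(t)=\begin{cases}-1,&t<\theta-L,\\ \eta^2(1-p^{t-\theta}),&|t-\theta|\le L,\\ 1,&t>\theta+L,\end{cases}
\qquad W_{p,\theta}=\mathcal R^kZ_{p,\theta}.
$$

For small $\eta$, (6) shows that $Z_{p,\theta}$ is an $\eta^4$-steep front, so Lemma 4 applies. The front $W_{p,\theta}$ is nonincreasing in $\theta$, and $W_{p,\theta+1}(t+1)=W_{p,\theta}(t)$.

For rates $p',p$ and $W=W_{p',\theta}$, define the *phase* $\Theta_{p',p}(\theta)$ by

$$
p^{-\Theta_{p',p}(\theta)}=(1-p)\sum_{s\in\mathbb Z}p^{-s-1}(1-W(s)).\tag{7}
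$$

Lemma 4 and $p>\lambda$ bound the sum above by a constant times $p^{-t_W}$. The term $s=t_W-1$ gives a lower bound of the same order. Thus $\Theta=\Theta_{p',p}$ is well defined and nondecreasing, and

$$
\Theta(\theta+1)=\Theta(\theta)+1,\qquad \Theta(\theta)=t_W+O(1).\tag{8}
$$

Let $\tau$ satisfy $p\eta\le p^\tau\le\eta$, so that it ranges over an interval of length one. The *stage* $\mathcal S_{p,\tau}$ acts on an input signal $v$ through three parts.

- A *filter* unit has the update
$$
u(t+1)=f\Big(u(t),\ \frac{(p-A_0)u(t)+(1-p)\eta v(t)}{B_0}\Big)=pu(t)+(1-p)\eta v(t)+O(\eta^3).
$$
For small $\eta$, this is a contraction of $[-3\eta,3\eta]$ into its interior. We take $u$ to be the unique solution on $\mathbb Z$ in that interval.
- A *delay line* produces $D=\mathcal R^{k'}v$, where $k'=\lceil\tau\rceil+10L$.
- The *output* is $\mathcal S_{p,\tau}v=\mathcal R^kS$, where $S=\eta p^{-\tau}\big(u+\eta(1-p^\tau)D\big)$.

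For small $\eta$, all weights are nonnegative and have row sums at most $\beta^*$, by (6). The stage is odd, preserves order and commutes with shifts. Define the *tubes*

$$
\mathbb T_p([\theta_1,\theta_2],\delta)=\{v:\ W_{p,\theta_2}-\delta\le v\le W_{p,\theta_1}+\delta\}.
$$

**Lemma 5.** *Fix rates $p',p$ and $\varepsilon\in(0,1)$, and put $\Theta=\Theta_{p',p}$. For all small $\eta$, all admissible $\tau$ and all $\theta_1\le\theta_2$, the stage $\mathcal S_{p,\tau}$ maps $\mathbb T_{p'}([\theta_1,\theta_2],\delta)$ into*

$$
\mathbb T_p\big([\Theta(\theta_1)+\tau-\varepsilon,\ \Theta(\theta_2)+\tau+\varepsilon],\ \delta/2\big).
$$

*Proof.* Let $W=W_{p',\theta}$, $v=W\pm\delta$ and $\theta'=\Theta(\theta)+\tau$. By monotonicity, it suffices to prove

$$
W_{p,\theta'+\varepsilon}-\delta/2\le\mathcal R^kS\le W_{p,\theta'-\varepsilon}+\delta/2 .\tag{9}
$$

All estimates below are uniform in $\theta$ and $\tau$.

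Step 1. We estimate $S$. The function

$$
\ell(t)=(1-p)\sum_{s<t}p^{t-1-s}(1-W(s))
$$

is nonincreasing, and the filter satisfies $u=\eta(1-\ell+O(\delta))$.

By (5), $D\ge-1-\eta^4$ at all times. Since $v\le-1+\delta$ up to time $\theta-L$, we also have $D\le-1+\eta^4$ up to time $\theta-L+k'$. That time exceeds $\theta'+2L$, by Lemma 4 and (8). Therefore

$$
S(t)\ge\eta^2\big(1-p^{-\tau}\ell(t)-O(\eta^{1/2})\big)\quad\text{for all }t,
$$

$$
S(t)\le\eta^2\big(1-p^{-\tau}\ell(t)+O(\eta^{1/2})\big)\quad\text{for }t\le\theta'+2L .
$$

For $t\ge t_W$, (7) and Lemma 4 give $\ell(t)=p^{t-\Theta(\theta)}-O(\lambda^{t-t_W})$. By (6), $\tau\ge10L$. So for $|t-\theta'|\le L+2$ we have $t-t_W\to\infty$ and $p^{t-\theta'}\ge\eta^{1/10}$. Using $\lambda<p$ and (8), we obtain

$$
S(t)=\eta^2\big(1-(1+o(1))p^{t-\theta'}\big)\qquad\text{for }|t-\theta'|\le L+2.\tag{10}
$$

Since $\ell$ is monotone, the two bounds on $S$ also give

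$$
S(t)\le-\eta^4\ \text{ for }t\le\theta'-1,\qquad S(t)\ge\eta^4\ \text{ for }t\ge\theta'+1.\tag{11}
$$

Finally, $|S|=O(\eta)$ at all times.

Step 2. We prove the lower bound in (9). By (10) and $|S|<1$, we have $S\ge Z_{p,\theta'+\varepsilon}$ up to time $\theta'+\varepsilon+L$. Hence $\mathcal R^kS\ge W_{p,\theta'+\varepsilon}$ up to that time. At any later time, $S\ge\eta^4$ during the preceding $Hk=L/2$ steps, by (11). Lemma 3(i) and (5) then give $\mathcal R^kS\ge1-2\eta^4\ge W_{p,\theta'+\varepsilon}-\delta/2$.

Step 3. We prove the upper bound. We have $S\le Z_{p,\theta'-\varepsilon}$ from time $\theta'-\varepsilon-L$ on. By Lemma 3(i), $\mathcal R^kS\le W_{p,\theta'-\varepsilon}+\eta^4$ from time $\theta'-\varepsilon-L/2$ on. At earlier times, (11) and (5) give $\mathcal R^kS\le-1+\eta^4$, which implies the same bound. $\square$

#### 3.3.3 Locking

The next lemma is where the discreteness of time is essential.

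**Lemma 6.** *There are a composition $\mathcal M$ of two stages, fronts $P^-\le P^+$, a number $\delta\in(0,1/8)$ and an integer $T_0\ge1$ such that $P^--\delta\le v\le P^++\delta$ implies*

$$
P^-(t-T_0)-\delta/2\le\mathcal Mv(t)\le P^+(t-T_0)+\delta/2\qquad\text{for all }t.
$$

*Proof.* Step 1. We find a rate $p$ for which $\Theta_{q,p}$ contracts an interval. Let $t_0$ be the first time at which $W_{q,0}>\alpha$, and put

$$
U(s)=W_{q,0}(t_0+s),\qquad V(s)=W_{q,1/2}(t_0+s).
$$

Then $U(s-1)\le V(s)\le U(s)$ and $U(-1)\le\alpha$. By Lemma 4, $1-U(s)\le C\lambda^s$ for $s\ge0$. Along a sequence $\eta\to0$, both $U$ and $V$ converge pointwise, and their limits $U_\infty,V_\infty$ satisfy the same bounds. The Laurent series

$$
\hat U(\rho)=\sum_s(1-U_\infty(s))\rho^s,\qquad \hat V(\rho)=\sum_s(1-V_\infty(s))\rho^s
$$

are holomorphic on the annulus $1<|\rho|<1/\lambda$ and positive on $(1,1/\lambda)$. For $p\in(q,1)$ and $\rho=1/p$, (7) and dominated convergence give

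$$
\rho^{\,\Theta_{q,p}(1/2)-\Theta_{q,p}(0)}\longrightarrow\hat V(\rho)/\hat U(\rho).
$$

Suppose the exponent tends to $1/2$ for every such $p$. Then $\hat V^2=\rho\,\hat U^2$ on an interval, and hence on the annulus. Take a circle about the origin in the annulus on which $\hat U$ has no zero. Along it, $\hat V^2$ has even winding number and $\rho\,\hat U^2$ has odd winding number. This is a contradiction.

So the limit differs from $1/2$ for some $p$, which we now fix. The increments of $\Theta_{q,p}$ over $[0,1/2]$ and $[1/2,1]$ sum to one. Hence there are $\varepsilon>0$ and one of these intervals, $I=[\theta_1,\theta_2]$, such that

$$
\Theta_{q,p}(\theta_2)-\Theta_{q,p}(\theta_1)\le\tfrac12-4\varepsilon
$$

for all small $\eta$ in the sequence. Fix such an $\eta$, small enough for Lemma 5 to hold with this $\varepsilon$ for both orders of the rates $q,p$.

Step 2. We return to the original tube. The stage $\mathcal S_{p,\tau}$ maps $\mathbb T_q(I,\delta)$ into $\mathbb T_p(I'+\tau,\delta)$, where $I'$ is an interval independent of $\tau$ with $|I'|\le1/2-2\varepsilon$.

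The function $\Theta_{p,q}(\theta)-\theta$ is $1$-periodic. So the increment of $\Theta_{p,q}$ over $I'+\tau$, averaged over the admissible $\tau$, equals $|I'|$. Choose $\tau$ for which this increment is at most $|I'|$.

By Lemma 5, $\mathcal M=\mathcal S_{q,\tau'}\mathcal S_{p,\tau}$ maps $\mathbb T_q(I,\delta)$ into $\mathbb T_q(I''+\tau',\delta/2)$, where $I''$ is independent of $\tau'$ and $|I''|\le1/2$. Choose $\tau'$ so that $I''+\tau'\subset I+T_0$ for an integer $T_0$. This integer is positive for small $\eta$, since $\tau,\tau'\ge10L$ and each phase map moves points by at most $2L+O(1)$. Take $P^-=W_{q,\theta_2}$ and $P^+=W_{q,\theta_1}$. $\square$

From now on $\mathcal M$ is fixed. The *ring* is the scheme formed by $4N$ modules $\mathcal M$, each taking the output of the preceding one as input, cyclically. Put $T=NT_0$. For $j\in\mathbb Z$, *clock $j$* is the output of module $jN$, so it depends only on $j$ modulo $4$.

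**Lemma 7.** *There are $\varepsilon_0,\varepsilon_1,t_c>0$ such that, for all large $N$, the ring has $4T$-periodic sequences of states $\underline y(t),\overline y(t)$ with entries in $[-2,2]$ and the following properties.*

*(i) For every unit $i$ and time $t$, we have $\overline y_i(t)-\underline y_i(t)\ge\varepsilon_1$ and*

$$
\underline y_i(t+1)\le f\Big(\underline y_i(t),\sum_ja_{ij}\underline y_j(t)-\varepsilon_0\Big),\qquad
\overline y_i(t+1)\ge f\Big(\overline y_i(t),\sum_ja_{ij}\overline y_j(t)+\varepsilon_0\Big).
$$

*(ii) In any state between $\underline y(t)$ and $\overline y(t)$, clock $j$ lies in $[-5/4,5/4]$. It is high for $t\in[jT+t_c,(j+2)T-t_c]$ and low for $t\in[(j+2)T+t_c,(j+4)T-t_c]$.*

*Proof.* The module is a fixed cascade of scalar recursions. Each contracts its state interval into the interior and is Lipschitz in its inputs. The module therefore has *fading memory*: a change in the input, or a small disturbance, made $l$ steps ago affects its present state by at most $C_*\lambda_*^l$ times the size of the change, for constants $C_*$ and $\lambda_*<1$.

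Define signals $E^-\le E^+$ by

$$
E^\pm=P^\pm\pm\delta\ \text{ on }[-T,T),\qquad E^\pm(t+2T)=-E^\mp(t).
$$

Since $P^\pm$ are fronts, $E^\pm-(P^\pm\pm\delta)\to0$ uniformly on $[-3T/2,3T/2]$ as $N\to\infty$. For large $N$, Lemma 6 and fading memory give

$$
\mathcal ME^-(t)\ge E^-(t-T_0)+\delta/4,\qquad \mathcal ME^+(t)\le E^+(t-T_0)-\delta/4
$$

when $t-T_0\in[-T,T)$. Oddness extends these inequalities to all $t$.

Choose $\varepsilon_0$ so that disturbances of that size keep the state intervals invariant and change the output by at most $\delta/4$. Drive module $l$ separately by the input $E^-(t-(l-1)T_0)$, with all disturbances equal to $-\varepsilon_0$. The resulting periodic states define $\underline y$. Define $\overline y$ in the same way from $E^+$ and $+\varepsilon_0$.

Both outputs of module $l$ lie between $E^-(t-lT_0)$ and $E^+(t-lT_0)$, which are the inputs used for module $l+1$. Since $4NT_0=4T$, this also holds where the ring closes. Monotonicity gives the two displayed inequalities in (i). It also gives $\underline y\le\overline y$, and the opposite disturbances separate them by a constant $\varepsilon_1>0$. Part (ii) follows from the definition of $E^\pm$. $\square$

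#### 3.3.4 Stable Fixed Points

The last lemma is essentially known from the theory of monotone maps; see [10, 11]. We include a proof of the form we need.

**Lemma 8.** *Let $G$ be analytic near a box $[\underline X,\overline X]\subset\mathbb R^n$, with entrywise positive Jacobian. If $G$ maps the box into its interior, then it has an asymptotically stable fixed point there.*

*Proof.* Call a point $X$ of the box *rising* if $X\ll G(X)$. Its orbit consists of rising points and increases to a fixed point. Let $\mathcal E$ be the set of fixed points $e$ that are limits of rising points $X\ll e$. This set is nonempty because $\underline X$ is rising, and it is closed under increasing limits. By Zorn's lemma it has a maximal element $e$.

Let $v\gg0$ be a Perron eigenvector of $G'(e)$. If the Perron root is less than one, we are done. If it exceeds one, then $e+sv$ is rising for small $s>0$, which contradicts maximality.

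Suppose the root equals one. It is simple, so the implicit function theorem gives an analytic curve $c(s)=e+sv+O(s^2)$ and an analytic function $\chi$ with

$$
G(c(s))-c(s)=\chi(s)v .
$$

The curve contains all fixed points near $e$.

For a rising $X\ll e$ near $e$, let $s<0$ be least with $c(s)\ge X$. Equality holds in some coordinate $i$, so $G_i(c(s))\ge G_i(X)>c_i(s)$ and $\chi(s)>0$. These values of $s$ accumulate at zero. By analyticity, $\chi>0$ just to the left of zero, and $\chi$ has a constant nonzero sign just to the right. That sign is negative by maximality of $e$.

For small $s>0$, the boxes $[c(-s),c(s)]$ are therefore invariant neighborhoods of $e$, and they shrink to $e$ as $s\to0$. The orbits of $c(\pm s)$ are monotone and converge to the only fixed point in the box, which is $e$. By monotonicity, so does every orbit in the box. $\square$

### 3.4 Proofs of Statements

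#### 3.4.1 Proof of Theorem 1

Take the ring together with an alarm that is a relay with constant input $-1$. Shrink $\varepsilon$ so that $\varepsilon\le\varepsilon_0$ and the alarm maps the low interval into its interior under disturbances of size $\varepsilon$. Build the network of Section 3.2 with tolerance $\varepsilon$, attaching the second booster to clock $0$. Repeat the last unit of this booster until the repetitions make up a fraction at least $1-\varepsilon$ of all units.

Fix $\bar\zeta<1$ larger than both $\zeta_J$ and $\varphi(1-1/d)$. Define a $4T$-periodic sequence of boxes by the following conditions on the copies of each unit.

| Unit | Condition at time $t$ |
|---|---|
| ring unit $i$ | $\underline y_i(t)\le z/r\le\overline y_i(t)$ |
| alarm | $z/r$ is low |
| $\oplus$ | $\zeta_J\le z\le\bar\zeta$ |
| unit $j$ of the alarm's booster | $-\bar\zeta\le z\le-\zeta_j$ |
| unit of the second booster | $-\bar\zeta\le z\le\bar\zeta$ |

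Every node listens to a copy of $\oplus$ and a copy of $\ominus$. In these boxes its evidence therefore lies in $[-1+1/d,1-1/d]$, so the bounds $\pm\bar\zeta$ hold strictly at the next time. The other bounds hold strictly at the next time by Lemmas 2 and 7(i). Each box is thus mapped into the interior of the next.

The one-step Jacobian has positive entries on the diagonal and on all arcs, and the network is strongly connected. So the $4Tn$-step map has an entrywise positive Jacobian. Lemma 8 gives an asymptotically stable periodic orbit inside the boxes.

Along this orbit, all copies of clock $0$ are alternately high and low, for at least $2T-2t_c-1$ steps each time. By Lemma 2(iii), all copies of the repeated unit reach $z>\zeta_J$ or $z<-\zeta_J$, respectively, within a time independent of $N$. Take $N$ large enough for this to happen. Since $\zeta_J>1-\varepsilon$, the theorem follows. $\square$

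The boxes are mapped strictly into one another, so the swings also survive sufficiently small time-varying changes of the weights and biases.

#### 3.4.2 Proof of Theorem 2

Dual-rail logic and an alarm that forces consensus are also used in [9]. The memory cell below is Muller's C-element; see [12]. We may assume that $\mathcal C$ consists of NOT gates and binary AND and OR gates. We may also assume that a first bit equal to $1$ remains $1$, by replacing the first output with its OR with the first input.

Step 1. We build gates. Fix $k_1$ with $\psi^{k_1}(1/12)-2^{2-k_1}>7/8$, and put $t_g=Hk_1$. A *gate* is a chain of $k_1$ relays fed by the mean of three inputs. Each input is a clock, a gate output, or a constant $\pm1$. Under small disturbances, all relays of all gates remain in $[-5/4,5/4]$ if they start there and the clocks stay there, because $\psi(5/4)<5/4$.

Call a gate *settled high* at time $t$ if at least two of its inputs were high at each of the preceding $t_g$ times. Define *settled low* likewise. Two high inputs make the mean at least $1/12$. By Lemma 3(i), an undisturbed gate that is settled high has output above $7/8$, and disturbances of size $\varepsilon$ change this by $O(\varepsilon)$. So for small $\varepsilon$, a settled gate has the corresponding output along every $\varepsilon$-trajectory. It stays settled while two inputs keep that value.

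A gate whose relays all start within $\varepsilon$ of $1$ counts as settled high from the start. To justify this, give it a fictitious past with all inputs and states equal to $1$, and treat the initial error as one more $O(\varepsilon)$ perturbation. The same applies to $-1$. Fix $\varepsilon\le\min\{\varepsilon_0,\varepsilon_1/3\}$ small enough for these statements.

Step 2. We build the scheme. A gate with one constant input $-1$ or $1$ computes AND or OR. Encode each bit by the pair formed by the bit and its negation. De Morgan's laws turn $\mathcal C$ into an AND/OR circuit on $2\nu$ wires, all of whose gates vanish on the zero word. Let $\omega_j$ be the encoding of $\mathcal C^j(\omega)$, and let $\omega_{-1}$ be the zero word.

Add to the ring four *registers* and four *blocks*, indexed modulo $4$. Block $j$ is a copy of the AND/OR circuit and reads register $j$. Register $j$ consists of $2\nu$ *cells*. A cell is a gate whose inputs are its own output, clock $j$, and the corresponding output of block $j-1$.

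The alarm is the output of one more gate. Its inputs are its own output, the constant $1$, and the cell of register $0$ that is high when the first bit is $1$.

Choose $N$ even, large enough for Lemma 7, and of order the depth of the blocks, so that $T/2>t_c+(\text{depth}+2)t_g$. Put $t_j=jT+T/2$, and regard $t_0$ as the initial time.

In the initial state $y^0$, the cells of register $0$ have all their relays at $1$ or $-1$ according to $\omega_0$. All other gates have their relays at $-1$. The ring units lie between $\underline y(t_0)+\varepsilon_1/3$ and $\overline y(t_0)-\varepsilon_1/3$. By fading memory, these ring values can be read from a finite table independent of $N$. Indeed, to the required accuracy, a module's bounds depend only on the direction of the nearest transition of its driving signals and on the signed time to that transition, truncated at a constant.

Step 3. We follow an $\varepsilon$-trajectory that starts within $\varepsilon$ of $y^0$. The ring stays between $\underline y$ and $\overline y$, so the clocks obey Lemma 7(ii). We claim that at each time $t_j$:

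(a) the cells of register $j$ are settled according to $\omega_j$;

(b) registers $j+1$ and $j+2$ and block $j+2$ are settled low;

(c) the cells of register $j-1$ and the gates of block $j-1$ whose Boolean value on $\omega_{j-1}$ is $0$ are settled low.

This holds for $j=0$. Assume it for $j$, and consider the interval $[t_j,t_{j+1}]$.

Clock $j+2$ is low throughout, so register $j+2$ and block $j+2$ stay low. That block feeds register $j-1$, so the cells and gates in (c) stay low. Hence the low cells of register $j$ stay low. Its high cells stay high, because clock $j$ is high throughout. Block $j$ therefore settles on its Boolean values before time $(j+1)T-t_c$. This gives (c) for $j+1$.

Until that time clock $j+1$ is low, and so is register $j+1$. Its cells with low data remain low. Those with high data settle high once clock $j+1$ is high, which it is from time $(j+1)T+t_c$ on. This gives (a) for $j+1$.

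From the same time on, clock $j-1$ is low. Register $j-1$ then has low clock and low data, so it settles low, followed by block $j-1$. This gives (b) for $j+1$ and proves the claim.

In case (ii) of the theorem, this argument shows that the cell watched by the alarm is always low, and so is the alarm. In case (i), that cell is high throughout some $[t_j,t_{j+1}]$ with $4\mid j$. The alarm then settles high and stays high.

Step 4. We pass to the network of Section 3.2, with tolerance $\varepsilon$ and without the second booster. Choose $X^0$ and $\varrho$ so that every allowed initial state has the following properties:

- $|z/r-y_i^0|\le\varepsilon$ at the copies of each scheme unit $i$;
- $z\in(\zeta_J,1)$ at the copies of $\oplus$;
- $z\in(-1,-\zeta_j)$ at the copies of booster unit $j$.

The weights and initial values come from finite lists that do not depend on $(\mathcal C,\omega)$. So $X^0$ can be taken rational, $d$ and $\varrho$ are constants, and the construction takes polynomial time.

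Let $y^\pm$ be the trajectories of (3) that start from $y^0\pm\varepsilon\mathbf 1$, with all disturbances equal to $\pm\varepsilon$. Step 3 applies to both. By Lemma 2(i) and induction, every copy of a scheme unit $i$ satisfies $z/r\ge y_i^-$ at all times.

In case (ii), the alarm is always low along $y^+$. By Lemma 2(ii), (iii) and induction, the booster keeps its negative bounds and every copy satisfies $z/r\le y_i^+$. The copies of the clocks are then high and low infinitely often, so $X(t)$ does not converge.

In case (i), the lower bound shows that the copies of the alarm eventually stay above $\zeta_0$. By Lemma 2(iii), the copies of $\ominus$ eventually stay above $\zeta_J>1/2$, as those of $\oplus$ do. These two units carry total weight at least $b/2$ in each scheme row. Every copy of a scheme unit then has evidence at least $b/4-2r-\xi'>0$. By Lemma 1(ii), all opinions eventually exceed $1/2$.

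The polarization attraction of [3, Proposition 1] now gives $X(t)\to\mathbf 1$. This can also be seen directly: $\min_iz_i$ dominates a positive orbit of $z\mapsto F(z,z)$, which increases to $1$. $\square$

The number of nodes is linear in $\nu$ plus the size of $\mathcal C$, and the upper comparison in Step 4 holds for as long as the alarm is low. Taking $\mathcal C$ to be a binary counter therefore gives networks of bounded in-degree that remain divided across $1/2$ for $2^{\Omega(n)}$ steps and then converge to $\mathbf 1$.

#### 3.4.3 Proof of Proposition 2

Lemmas 3–7 use $F$ only through the four properties in Lemma 1. These hold for $F(z,m)=(1-h)z+h\tanh(2m)$, with $\varphi(m)=\tanh(2m)$ and $\gamma=2$, and with $b=1/2$ in the choice of constants. The ring is strongly connected and has no constant inputs. Without disturbances, it is the stated Euler map with $B=2(a_{ij})$, in the variable $z=ry$. By Lemma 7(i), it maps each box $[\underline y(t),\overline y(t)]$ into the interior of the next. Lemma 8 applies as in the proof of Theorem 1, and the resulting orbit is nonconstant by Lemma 7(ii). $\square$

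## 4 Conclusions

We have shown that, on directed networks, a common bias permits stable oscillation exactly when it is weak, at every positive level of relative self-confidence. In the same range, predicting convergence or extreme consensus is PSPACE-hard. Both conclusions concern open sets of initial opinions, on networks where unbiased averaging always reaches consensus.

The locking argument uses compactness and gives no bound on the network size in terms of $b$ and $\kappa$. It also relies on synchronous updates. For $b\ge1$ we have excluded stable cycles only, and not every form of nonconvergence. Natural next questions are how fast the smallest oscillating network must grow with $\kappa$, and what remains of these effects under asynchronous updates.
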